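# The Baillon–Haddad Theorem along Cycles in Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz gradient of a convex function on an open convex subset $\Omega$ of a Hilbert space is cocoercive. On the whole space, cocoercivity is the first in a sequence of inequalities, one for each cycle length $n\ge2$. For every $n$, we characterize the sets $\Omega$ on which the $n$-th inequality survives up to a constant. Three-point cycles require that $\Omega$ be uniformly thick around the discs it contains, and all longer cycles require the same around its segments. In dimension at least three and for $n\geq 3$, the best constant on a ball or a half-space is exactly $1/n$, and no proper convex subset does better.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space of dimension at least two, $\mathbb B$ is its closed unit ball, and $\Omega\subset\mathcal H$ is nonempty, open and convex. An *$n$-cycle* is a family $\mathbf x=(x_1,\dots,x_n)$ with indices taken modulo $n$. We call $T\colon\Omega\to\mathcal H$ *$n$-cyclically $c$-cocoercive* if every $n$-cycle in $\Omega$ satisfies

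$$\sum_{i=1}^n\langle Tx_i,x_i-x_{i+1}\rangle\ \ge\ \frac c2\sum_{i=1}^n\|Tx_i-Tx_{i+1}\|^2. \tag{1}$$

For $n=2$ this is ordinary cocoercivity. On the whole space, the theorem of Baillon and Haddad [2] holds in the following stronger form (see [5, Theorem 18.15]).

**Theorem 1.1.** *If $f\colon\mathcal H\to\mathbb R$ is convex with $\beta$-Lipschitz gradient, then for all $x,y\in\mathcal H$*

$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac1{2\beta}\|\nabla f(y)-\nabla f(x)\|^2. \tag{2}$$

Summing (2) along a cycle gives (1) for $T=\nabla f$, with $c=1/\beta$ and any $n$. Answering a question of Bauschke and Combettes [4], Pérez-Aros and Vilches showed that the case $n=2$ does not need the whole space. A shorter proof is given in [12].

**Theorem 1.2** ([10, Theorem 3.1]). *If $f\colon\Omega\to\mathbb R$ is convex with $\beta$-Lipschitz gradient, then $\nabla f$ is $1/\beta$-cocoercive.*

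We ask what happens to longer cycles. Let $c_n(\Omega)$ be the largest $c\ge0$ such that (1) holds for every $1$-Lipschitz gradient of a convex function on $\Omega$. The two theorems say that $c_n(\mathcal H)=1$ and $c_2(\Omega)=1$. **For which $n$ and $\Omega$ is $c_n(\Omega)$ positive, and how large can it be?**

The question has a meaning in operator theory. Inequality (1) says that $cT$ is the resolvent of an $n$-cyclically monotone operator (see [3]). For $n=2$ these resolvents are the firmly nonexpansive maps, and if (1) holds for all $n$ they are the restrictions of proximal mappings. The numbers $c_n(\Omega)$ locate gradients on $\Omega$ between these two classes.

The closest earlier result is due to Drori [6], who found a function on a half-plane that violates (2). If one jumps between his two points and returns in many short steps, one sees that $c_n<1$ on a half-plane for large $n$. This leaves open both the positivity of $c_n$ and the behavior of short cycles. Le Gruyer and Phan [8] had exhibited a related obstruction to extending nonconvex functions. In the positive direction, Wachsmuth and Wachsmuth [12, Lemma 3.3] recovered (2) when the range of $\nabla f$ is convex. We know of no earlier study of the constants $c_n(\Omega)$.

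Section 2 introduces two measures of thickness. In Section 3 we use them to decide the positivity of $c_n(\Omega)$ in all cases, and we compute the sharp constant for balls and half-spaces in dimension at least three (Theorem 3.1). Section 4 lists what remains open.

## 2 Notation and Preliminaries

For a differentiable function $f$ and a cycle $\mathbf x$, put

$$S_f(\mathbf x)=\sum_i\langle\nabla f(x_i),x_i-x_{i+1}\rangle=\sum_iD_f(x_{i+1},x_i),\qquad V_f(\mathbf x)=\sum_i\|\nabla f(x_i)-\nabla f(x_{i+1})\|^2 .$$

If $f$ is convex on $\Omega$ with $\beta$-Lipschitz gradient and $\mathbf x$ is an $n$-cycle in $\Omega$ with $V_f(\mathbf x)>0$, then

$$c_n(\Omega)\le 2\beta\,S_f(\mathbf x)/V_f(\mathbf x). \tag{3}$$

The number $c_n(\Omega)$ is invariant under similarities. It is nonincreasing in $n$, because points may be repeated. For a symmetric operator $B$ we write $B[\xi]=\langle B\xi,\xi\rangle$.

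The *width* of a nonempty bounded set $K$ is

$$\operatorname{wd}K=\inf_{\|\nu\|=1}\ \sup_{x,y\in K}\langle\nu,x-y\rangle .$$

A *$k$-disc* with center $o$ and radius $r>0$ is a set $o+r(P\cap\mathbb B)$, where $P$ is a $k$-dimensional subspace. For $k=1,2$ define

$$\theta_k(\Omega)=\inf\Big\{\tfrac1r\operatorname{wd}\big(\Omega\cap(o+r\mathbb B)\big):\ \Omega\text{ contains a $k$-disc with center $o$ and radius $r$}\Big\}.$$

These numbers are invariant under similarities, and $0\le\theta_1\le\theta_2\le2$. If $\dim\mathcal H=2$, then $\theta_2=2$.

**Proposition 2.1.** *If $\Omega$ is bounded, or if its recession cone $C$ has nonempty interior, then $\theta_1(\Omega)>0$. The converse holds when $\dim\mathcal H<\infty$.*

*Proof.* Suppose $\Omega$ contains a $1$-disc with center $o$ and radius $r$. Then $\Omega\cap(o+r\mathbb B)$ contains $o+r(C\cap\mathbb B)$. If $\Omega$ is bounded, it also contains the image of $\Omega$ under the homothety with center $o$ and ratio $r/\operatorname{diam}\Omega$. This proves the first claim.

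Now let $\dim\mathcal H<\infty$, let $\Omega\ni0$ be unbounded, and let $C$ have empty interior. Then $C$ lies in a hyperplane. By [11, §8], $C$ contains a unit vector $a$, as well as every limit of points $x_k/r_k$ with $x_k\in\Omega$ and $r_k\to\infty$. Hence $[0,2ra]\subset\Omega$ for all $r>0$, while $r^{-1}\operatorname{wd}(\Omega\cap(ra+r\mathbb B))\to0$ as $r\to\infty$. ∎

The same class of domains in $\mathbb R^d$ appears, for a different problem on semiconvex functions, in work of Kryštof and Zajíček [7].

## 3 A cyclic Baillon–Haddad theorem

**Theorem 3.1.** *Let $\Omega$ be a nonempty open convex subset of $\mathcal H$.*

*(a) $c_3(\Omega)>0$ if and only if $\theta_2(\Omega)>0$. Moreover, $c_3(\Omega)\ge\theta_2(\Omega)^2/1152$.*

*(b) For each $n\ge4$, $c_n(\Omega)>0$ if and only if $\theta_1(\Omega)>0$. Moreover, $c_n(\Omega)\ge\theta_1(\Omega)^2/(36n)$.*

*(c) Let $\Omega\ne\mathcal H$ and $n\ge3$. Then $c_n(\Omega)\le1/n$ if $\dim\mathcal H\ge3$, and $c_n(\Omega)\le4/n$ if $\dim\mathcal H=2$.*

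*(d) If $\Omega$ is a ball or a half-space, then $c_n(\Omega)\ge1/n$ for all $n$.*

Thus four-point cycles decide all longer ones. On a proper subset, either $c_4(\Omega)=0$ or $c_n(\Omega)$ has exact order $1/n$.

The next corollary follows by applying the theorem to slabs and using Proposition 2.1.

**Corollary 3.1.** *The infimum of $c_n(\Omega)$ over all $\Omega\subset\mathcal H$ is positive if and only if $n=2$, or $n=3$ and $\dim\mathcal H=2$. For $\Omega\subset\mathbb R^d$ and $n\ge4$, one has $c_n(\Omega)>0$ if and only if $\Omega$ is bounded or its recession cone has nonempty interior.*

**Example 3.1.** Let $\dim\mathcal H\ge3$ and $\|a\|=1$.

| $\Omega$ | $c_2$ | $c_3$ | $c_n$, $n\ge4$ |
|---|---|---|---|
| $\mathcal H$ | $1$ | $1$ | $1$ |
| ball or half-space | $1$ | $1/3$ | $1/n$ |
| cylinder $\{\operatorname{dist}(x,\mathbb Ra)<1\}$ | $1$ | positive | $0$ |
| slab $\{0<\langle a,x\rangle<1\}$ | $1$ | $0$ | $0$ |

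For the cylinder, clearly $\theta_1=0$. A $2$-disc inside it has radius $r\le1$, and $\Omega\cap(o+r\mathbb B)$ then contains an open ball of radius $r/2$. So $\theta_2\ge1$.

We first prove two lemmas for the lower bounds. The upper bounds then come from two constructions, one on a polygon (Lemmas 3.3 and 3.4) and one on a strip (Lemma 3.5).

For the first two lemmas, let $f$ be convex on $\Omega$ with $1$-Lipschitz gradient, and let $\mathbf x$ be an $n$-cycle in $\Omega$. Write $S=S_f(\mathbf x)$, $V=V_f(\mathbf x)$ and

$$\ell_i=f(x_i)+\langle\nabla f(x_i),\cdot-x_i\rangle,\qquad A_i=\ell_i-\ell_{i+1},\qquad v_i=\nabla A_i,$$

$$D_i=D_f(x_{i+1},x_i),\qquad\sigma_i=\sqrt{2D_i}.$$

Then

$$\sum_iA_i=0,\qquad A_i(x_{i+1})=-D_i,\qquad\sum_i\sigma_i^2=2S,\qquad\sum_i\|v_i\|^2=V.$$

Comparing two tangent planes at a third point, as in (i) below, is standard in extension theory (see [1, Lemma 2.6] and [8]).

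**Lemma 3.1.** *Let $z\in\Omega$, and let $\alpha>0$ satisfy $\alpha^2\ge S$. Then*

*(i) $A_i(z)\le\frac12\|z-x_{i+1}\|^2$;*

*(ii) $A_i(z)\le\sigma_i\|z-x_{i+1}\|$;*

*(iii) $A_i(z)\le2\alpha^2+3\alpha\operatorname{dist}(z,[x_{i+1},x_{i+2}])$.*

*Proof.* Put $x=x_{i+1}$ and $g=f-\ell_{i+1}\ge0$. Since $A_i\le g$, the descent lemma gives (i). For $\tau\in(0,1]$ and $z_\tau=x+\tau(z-x)$, we have

$$\tau A_i(z)=A_i(z_\tau)+(1-\tau)D_i\le g(z_\tau)+(1-\tau)D_i. \tag{4}$$

For (ii), we may assume $d=\|z-x\|>0$. By (4),

$$A_i(z)\le\frac{\tau d^2}{2}+\frac{(1-\tau)\sigma_i^2}{2\tau}.$$

Take $\tau=\min\{1,\sigma_i/d\}$, or let $\tau\downarrow0$ if $\sigma_i=0$.

For (iii), let $y\in[x,x_{i+2}]$, $d=\|z-y\|$, $y_\tau=x+\tau(y-x)$ and $\tau\le1/2$. On this segment $g\le D_{i+1}\le\alpha^2$, so $g(y_\tau)\le\tau\alpha^2$. By Theorem 1.2 and convexity,

$$\|\nabla g(y_\tau)\|^2\le\langle\nabla g(y_\tau),y_\tau-x\rangle\le g(y_{2\tau})-g(y_\tau)\le\alpha^2 .$$

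The descent lemma at $y_\tau$ gives $g(z_\tau)\le\tau\alpha^2+\tau\alpha d+\tau^2d^2/2$. Hence, by (4),

$$A_i(z)\le\alpha^2/\tau+\alpha d+\tau d^2/2.$$

Now take $\tau=\alpha/(2\alpha+d)$. ∎

**Lemma 3.2.** *If $A_i\le m_i$ on a nonempty bounded set $K$ for all $i$, then $(\operatorname{wd}K)^2\,V\le4(\sum_im_i)^2$.*

*Proof.* Let $I\subset\{1,\dots,n\}$. On $K$,

$$-\sum_{i\notin I}m_i\le\sum_{i\in I}A_i\le\sum_{i\in I}m_i .$$

Hence $\operatorname{wd}K\cdot\|\sum_{i\in I}v_i\|\le\sum_im_i$. Moreover $2\sum_{i\in I}v_i=\sum_{i\in I}v_i-\sum_{i\notin I}v_i$, and the squared norm of this vector has mean $V$ over all $I$. ∎

Let $Q\subset\mathbb R^2$ be a regular polygon inscribed in the unit circle, with consecutive vertices $a_1,\dots,a_n$, where $n\ge3$. Denote its edges by $E_i=[a_i,a_{i+1}]$. The next lemma shows that a lack of convexity away from the edges can be repaired at almost no cost in $S$.

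**Lemma 3.3.** *Let $B_1,B_2$ be continuous, compactly supported fields of symmetric matrices on $\mathbb R^2$. Assume that they are positive definite at every vertex and that $B_j(s)[a_{i+1}-a_i]>0$ for $s\in E_i$. For every $\varepsilon>0$ there are points $b_i\in Q$ with $\|b_i-a_i\|\le\varepsilon$, and a smooth convex function $\omega$ with bounded Hessian, such that*

$$B_j+\nabla^2\omega\succeq0\ \text{ on }\mathbb R^2\quad(j=1,2),\qquad S_\omega(\mathbf b)\le\varepsilon .$$

*Proof.* Let $\lambda_i$ be the signed distance to the line $L_i\supset E_i$, nonnegative on $Q$. Define the convex functions

$$\omega_i(s)=\|s-a_i\|+\|s-a_{i+1}\|-\|a_{i+1}-a_i\|-C\lambda_i(s).$$

Each $\omega_i$ vanishes on $E_i$. We fix $C$ so large that two properties hold.

- *$\omega_i<0$ on $Q\setminus E_i$.* By convexity, it suffices to arrange this at the vertices outside $E_i$.
- *$\omega_i<\max_l\omega_l$ on $L_i\setminus E_i$.* On this set $\omega_i=2\operatorname{dist}(\cdot,E_i)$. The function of the appropriate adjacent edge is at least $C\sin(2\pi/n)\operatorname{dist}(\cdot,E_i)$.

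Take a closed disc containing the supports of $B_1,B_2$, and remove small open discs around the vertices on which both fields are positive definite. Call the remaining compact set $X$. Outside $X$ we have $B_j\succeq0$.

Put $X_i=\{s\in X:\omega_i(s)=\max_l\omega_l(s)\}$. Off $L_i$, the matrix $\nabla^2\omega_i$ is positive definite. On $L_i\cap X_i\subset E_i$, its kernel is the direction of $E_i$. So, on the compact set of pairs $(s,\xi)$ with $s\in X_i$ and $\|\xi\|=1$, we have $B_j(s)[\xi]>0$ wherever the nonnegative function $\nabla^2\omega_i(s)[\xi]$ vanishes. By compactness, $B_j+M\nabla^2\omega_i\succ0$ on $X_i$ for some $M>0$ and all $i,j$. By compactness again, there is $\gamma>0$ such that

$$B_j+M\nabla^2\omega_i\succeq\gamma I\quad\text{on }\{s\in X:\omega_i(s)\ge\max_l\omega_l(s)-\gamma\}. \tag{5}$$

Choose $b_i$ in the relative interior of $E_i$, within $\varepsilon$ of $a_i$, with

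$$MC\sum_i\lambda_i(b_{i+1})<\varepsilon.$$

This is possible because $\lambda_i(a_{i+1})=0$.

Define $\omega_i^k$ by replacing the norm in the first two terms of $\omega_i$ with a smooth convex function that equals the norm outside the disc of radius $1/k$. For large $k$, $\omega_i^k=\omega_i$ near $X$ and near all the points $b_l$. The function

$$\omega^k=\frac Mk\log\sum_ie^{k\omega_i^k}$$

is smooth and convex, with bounded Hessian. With $\pi_i=e^{k\omega_i^k}/\sum_le^{k\omega_l^k}$, we have on $X$

$$B_j+\nabla^2\omega^k\succeq\sum_i\pi_i\,(B_j+M\nabla^2\omega_i).$$

At each point, the indices not covered by (5) have total weight at most $ne^{-k\gamma}$. Hence the right-hand side is positive definite on $X$ for large $k$.

Finally, $\omega_i(b_i)=0>\omega_l(b_i)$ for $l\ne i$. Therefore $\nabla\omega^k(b_i)\to-MC\nabla\lambda_i$, and $S_{\omega^k}(\mathbf b)\to MC\sum_i\lambda_i(b_{i+1})<\varepsilon$. Take $\omega=\omega^k$ with $k$ large. ∎

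For the next lemma, let $\dim\mathcal H\ge3$. Fix a two-dimensional subspace $P$, identified with $\mathbb R^2$, and a unit vector $\nu\perp P$. Write $x=u+w\nu$ with $u\perp\nu$, and let $s$ be the projection of $x$ onto $P$. Put

$$J(\psi)=\int_0^1(1-t)\,\psi'(t)^2\,dt .$$

The weight $1-t$ comes from Taylor's formula. It is also used to estimate gradient differences on a domain in [9, proof of Lemma F.4].

**Lemma 3.4.** *Let $n\ge3$. Let $\psi_i\in C^\infty[0,1]$ satisfy $\psi_i(0)=p_i$ and $\psi_i(1)=p_{i+1}$, where $p_1,\dots,p_n$ are not all equal. Let*

$$c>\frac{2\sum_iJ(\psi_i)}{\sum_i(p_{i+1}-p_i)^2}.$$

*There is $\eta>0$, depending only on $c$ and the $\psi_i$, such that $c_n(\Omega)\le c$ whenever $P\cap\mathbb B\subset\Omega$ and one of the following holds:*

*(i) $|w|\le\eta$ at every point of $\Omega$ with $\|u\|\le2$;*

*(ii) all the $\psi_i$ are convex, and $w\ge-\eta$ on $\Omega$.*

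*Proof.* Fix $\varepsilon>0$ and extend each $\psi_i$ smoothly to $\mathbb R$. Let $q_i$ solve $q_i''=\varepsilon-\psi_i\psi_i''$ with $q_i(0)=q_i(1)=0$. Near $a_i$, write $s=a_i+t(a_{i+1}-a_i)+t'(a_{i-1}-a_i)$ and set

$$\psi(s)=\psi_i(t)+\psi_{i-1}(1-t')-p_i,\qquad q(s)=q_i(t)+q_{i-1}(1-t').$$

A partition of unity yields $\psi,q\in C_c^\infty(\mathbb R^2)$ that have this form near the vertices and that equal $\psi_i(t)$ and $q_i(t)$ at $a_i+t(a_{i+1}-a_i)$ for $0\le t\le1$.

Let $\phi=\frac12\psi^2+q$. Along $E_i$, its second derivative in $t$ is $\psi_i'^2+\varepsilon$. Therefore

$$S_\phi(\mathbf a)=\sum_iJ(\psi_i)+n\varepsilon/2 .$$

For $\tau\in\mathbb R$ consider the field

$$B^\tau=\nabla^2\phi-\nabla\psi\,\nabla\psi^{\mathsf T}+\tau\nabla^2\psi=\nabla^2q+(\psi+\tau)\nabla^2\psi .$$

On $E_i$ we have $B^\tau[a_{i+1}-a_i]=\varepsilon+\tau\psi_i''$. At a vertex, $B^\tau$ is diagonal in the basis formed by the two edges.

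Let $\chi(w)=R\tanh(w/R)$, with $R$ so large that $|\chi''|\,|\psi|\le\varepsilon$ everywhere. Choose $\eta_0>0$ with $\eta_0|\psi_i''|<\varepsilon$ on $[0,1]$ for all $i$. Put $I=[-\eta_0,\eta_0]$ in case (i) and $I=[-\eta_0,R]$ in case (ii).

The fields $B^\tau$ at the two endpoints of $I$ satisfy the hypotheses of Lemma 3.3, and $B^\tau$ is affine in $\tau$. Applying that lemma with a small enough tolerance gives $\omega$ and $\mathbf b$ such that

$$B^\tau+\nabla^2\omega\succeq0\ \ (\tau\in I),\qquad|\psi(b_i)-p_i|\le\varepsilon,\qquad S_{\phi+\omega}(\mathbf b)\le\sum_iJ(\psi_i)+n\varepsilon .$$

Let $N=\sup\{\|B^\tau(s)\|:s\in\mathbb R^2,\ |\tau|\le R\}$. Take a smooth convex $\zeta$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta'=N$ on $[2,\infty)$. Define

$$G(u,w)=\frac{1+\varepsilon}2w^2+\chi(w)\psi(s)+\phi(s)+\omega(s)+\zeta(\|u\|^2).$$

The Hessian of $G$ is bounded, and $1\le\partial_w^2G\le1+2\varepsilon$. Let $\xi\perp\nu$ have projection $\xi_P$ onto $P$, and let $\rho\in\mathbb R$. Since $|\chi'|\le1$, completing the square in $\rho$ gives

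$$\nabla^2G[\xi+\rho\nu]\ge\big(B^{\chi(w)}+\nabla^2\omega\big)[\xi_P]+2\zeta'(\|u\|^2)\|\xi\|^2 .$$

Thus $\nabla^2G\succeq0$ wherever $\chi(w)\in I$ or $\|u\|\ge2$.

Now put $f(u,w)=h^2G(u,w/h)$, so that $\nabla^2f[\xi+\rho\nu]=\nabla^2G[h\xi+\rho\nu]$. Fix $h>0$ so small that $\nabla^2f\preceq(1+3\varepsilon)\mathrm{Id}$ everywhere, and let $\eta=h\eta_0$. Under (i) or (ii), $f$ is convex on $\Omega$ with $(1+3\varepsilon)$-Lipschitz gradient. The cycle $\mathbf b$ lies in $\Omega$, and

$$S_f(\mathbf b)=h^2S_{\phi+\omega}(\mathbf b),\qquad\langle\nabla f(b_i),\nu\rangle=h\,\psi(b_i).$$

If $\varepsilon$ was chosen small enough, (3) gives $c_n(\Omega)\le c$. ∎

The last construction is planar. Its cycle runs along one side of a strip, crosses over, runs along the other side, and crosses back.

**Lemma 3.5.** *For every $\varepsilon>0$ there are $W>0$, a smooth convex function $G(t,w)$ on $\mathbb R^2$ with bounded Hessian, and a $4$-cycle $\mathbf y$ in $\{|w|<W(1-3|t|)\}$ such that*

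$$\partial_w^2G\le2\ \text{ on }\{|w|<W(1+|t|)\},\qquad(\partial_wG(y_i))_i=(-1,-1,1,1),\qquad S_G(\mathbf y)\le5\varepsilon .$$

*Proof.* Let $\Lambda=\varepsilon e^{2/\varepsilon}$ and $W=3\Lambda$. For $|p|\le1$, set

$$\gamma(t,p)=-W-\varepsilon+\varepsilon(3-t)e^{(1+p)/\varepsilon}\quad(t\ge1),\qquad\gamma(t,p)=-\gamma(-t,-p)\quad(t\le-1),$$

and interpolate affinely in $t$ on $[-1,1]$.

The two outer slopes of $\gamma(\cdot,p)$ are at least $-\Lambda$. The middle slope is $\frac12(\gamma(1,p)+\gamma(1,-p))\le-W+2\Lambda=-\Lambda$. So the slope has a nonpositive jump at $t=-1$ and a jump $k(p)\ge0$ at $t=1$. Define

$$\Gamma(t,p)=\int_{-1}^p\gamma(t,q)\,dq-(t-1)_+\int_{-1}^1k(q)\,dq,\qquad F(t,w)=\max_{|p|\le1}\{pw-\Gamma(t,p)\}.$$

The slope of $\Gamma(\cdot,p)$ has a nonpositive jump at $-1$ and the jump $-\int_p^1k\le0$ at $1$. Hence $\Gamma(\cdot,p)$ is concave, with slopes bounded uniformly in $p$. It follows that $F$ is convex and Lipschitz.

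We claim that $\partial_wF$ exists and is $2$-Lipschitz in $w$ on

$$U=\{|w|<W+\varepsilon(1+|t|)/8\}.$$

For $|t|<3$, the function $\partial_p\Gamma(t,\cdot)=\gamma(t,\cdot)$ is strictly increasing, and $\partial_wF(t,\cdot)$ is its inverse, continued by the constants $\pm1$. There are three cases.

- If $|t|\le1$, then $\partial_p\gamma\ge2$.
- If $1\le t<3$, then $\partial_p\gamma=(\gamma+W+\varepsilon)/\varepsilon\ge1/2$ wherever $\gamma\ge-W-\varepsilon/2$.
- If $t\ge3$ and $(t,w)\in U$, then $\gamma(t,p)\le-W-\varepsilon(t-2)<w$ for all $p$. So $\partial_wF=1$.

The range $t\le-1$ is symmetric, and the claim follows.

Let $\ell_1,\ell_2$ be the affine pieces of $-w-\Gamma(t,-1)$ on $t\le1$ and $t\ge1$, respectively. The function $w-\Gamma(t,1)$ has no break at $t=1$. Let $\ell_3,\ell_4$ be its affine pieces on $t\ge-1$ and $t\le-1$, respectively. Consider

$$x_1=(-3,W),\qquad x_2=(1,-W),\qquad x_3=(3,-W),\qquad x_4=(-1,W).$$

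Near $x_1$ and $x_2$ we have $\gamma(t,p)>w$ for all $p$, so the maximum defining $F$ is attained at $p=-1$. Near $x_3$ and $x_4$ it is attained at $p=1$. Thus $F=\ell_i$ on an open subset of $\{|w|<W\}$ that has $x_i$ in its closure.

Since $\gamma(3,\cdot)=-W-\varepsilon$ and $\gamma(-3,\cdot)=W+\varepsilon$,

$$\sum_i\langle\nabla\ell_i,x_i-x_{i+1}\rangle=\sum_i(\ell_{i+1}-\ell_i)(x_{i+1})=0+2\varepsilon+0+2\varepsilon .$$

Choose $y_i$ in these open sets, close enough to $x_i$ that $S_F(\mathbf y)\le5\varepsilon$.

Let $G_0$ be a mollification of $F$ with sufficiently small radius. It is smooth and convex, and its Hessian is bounded because $F$ is Lipschitz. Also $\nabla G_0(y_i)=\nabla\ell_i$, and $\partial_w^2G_0\le2$ on $\{|w|<W+\varepsilon|t|/8\}$.

Finally, set $G(t,w)=G_0(t/\delta,w)$ and multiply the first coordinate of each $y_i$ by $\delta$. This changes neither $S$ nor the $w$-derivatives at the cycle. For small $\delta>0$, the two required regions are obtained. ∎

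*Proof of Theorem 3.1.* In the three lower bounds we use the notation introduced before Lemma 3.1.

**Lower bound in (a).** Let $n=3$ and $\alpha>\sqrt S$. Let $o$ and $r$ be the center and radius of the incircle of the triangle $x_1x_2x_3$. If the points are collinear, let $o$ be the middle one and $r=0$. Choose $y_i\in[x_i,x_{i+1}]$ with $\|y_i-o\|\le r$.

Suppose first that $r>\alpha$. By Lemma 3.1(iii), $A_i\le2\alpha^2+6\alpha r\le8\alpha r$ on $\Omega\cap(o+r\mathbb B)$. This set has width at least $\theta_2r$, so Lemma 3.2 gives

$$\theta_2^2\,V\le2304\,\alpha^2. \tag{6}$$

Suppose now that $r\le\alpha$, and put $u_i=\nabla f(y_{i-1})-\nabla f(x_i)$. Convexity of $f$ along $[x_{i-1},x_i]$ gives $D_f(x_i,y_{i-1})\le D_{i-1}$. Convexity of $D_f(\cdot,x_i)$ gives

$$D_f(y_{i-1},x_i)\le D_f(y_i,x_i)+\langle u_i,y_{i-1}-y_i\rangle\le D_i+2r\|u_i\| .$$

By Theorem 1.2, $\|u_i\|^2$ is at most the sum of these two Bregman distances. Hence $\|u_i\|^2\le\alpha^2+2r\|u_i\|$, and so $\|u_i\|\le\alpha+2r$. It follows that

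$$\|v_i\|\le\|u_i\|+\|u_{i+1}\|+\|y_i-y_{i-1}\|\le8\alpha.$$

Thus $V\le192\alpha^2$, and (6) holds again because $\theta_2\le2$. Let $\alpha\downarrow\sqrt S$.

**Lower bound in (b).** We may assume that the cycle has diameter $2r>0$. Let $o$ be the midpoint of two of its points at distance $2r$. On $\Omega\cap(o+r\mathbb B)$, Lemma 3.1(ii) gives $A_i\le3r\sigma_i$. By Lemma 3.2,

$$\theta_1^2\,V\le36\Big(\sum_i\sigma_i\Big)^2\le36n\cdot2S .$$

**Proof of (d).** A finite subset of an open half-space lies in an open ball contained in that half-space. So it suffices to treat the open unit ball. Put $m_i=A_i(0)$. Then $\sum_im_i=0$, and $m_i\le\sigma_i$ by Lemma 3.1(ii). We claim that

$$\|v_i\|^2\le\sigma_i^2+(m_i)_-^2, \tag{7}$$

where $m_\pm=\max\{\pm m,0\}$.

This is clear unless $\|v_i\|^2-\sigma_i^2=\rho^2$ for some $\rho>0$. In that case, writing $x=x_{i+1}$, we have

$$A_i(z)-\tfrac12\|z-x\|^2=\tfrac12\big(\rho^2-\|z-x-v_i\|^2\big).$$

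By Lemma 3.1(i), the open ball with center $x+v_i$ and radius $\rho$ misses $\Omega$. Thus $\|x+v_i\|\ge1+\rho$. Taking $z=0$ gives

$$m_i\le\tfrac12\big(1+\rho^2-(1+\rho)^2\big)=-\rho,$$

which proves (7).

At most $n-1$ of the $m_i$ are positive. Therefore

$$\sum_i(m_i)_-^2\le\Big(\sum_i(m_i)_-\Big)^2=\Big(\sum_i(m_i)_+\Big)^2\le(n-1)\sum_i\sigma_i^2 .$$

Summing (7) yields $V\le2nS$.

**Necessity in (a).** For $\delta>0$ let

$$\varphi_\delta(t)=\frac{1}{\log(1+1/\delta)}\log\frac{1+\delta}{1+\delta-t}.$$

This function is convex and increases from $0$ to $1$ on $[0,1]$. Moreover $J(\varphi_\delta)\le1/\log(1+1/\delta)$, which tends to $0$ with $\delta$. Hence Lemma 3.4 applies to the three profiles $\varphi_\delta$, $1-\varphi_\delta$, $0$ with $c$ as small as we wish. It remains to show that, if $\theta_2(\Omega)=0$, condition (i) of that lemma can be met for every $\eta>0$.

Since $\theta_2(\Omega)=0$, we have $\dim\mathcal H\ge3$. Let $0<\mu\le1/6$. After a similarity, $P\cap\mathbb B\subset\Omega$ for some plane $P$, and $|\langle\nu',\cdot\rangle|\le\mu$ on $\Omega\cap\mathbb B$ for some unit vector $\nu'$. The projection of $\nu'$ onto $P$ has norm at most $\mu$. So there is a unit vector $\nu\perp P$ with $\|\nu-\nu'\|\le2\mu$.

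Because $\Omega$ is convex and contains $0$, we get $|w|\le3\mu\max\{1,\|x\|\}$ on $\Omega$. If $\|u\|\le2$, this gives $|w|\le3\mu(2+|w|)$, and so $|w|\le12\mu$. As $\mu$ is arbitrarily small, $c_3(\Omega)=0$.

**Necessity in (b).** Let $\theta_1(\Omega)=0$. It suffices to show that $c_4(\Omega)=0$. By (a), we may assume $\theta_2(\Omega)>0$.

Fix $\varepsilon>0$, take $W$, $G$, $\mathbf y$ from Lemma 3.5, and let $0<\mu<1$. After a similarity, $[-a,a]\subset\Omega$ for a unit vector $a$, and $\operatorname{wd}(\Omega\cap\mathbb B)\le\mu\theta_2/3$.

Let $x\in\Omega\cap\mathbb B$ be nonzero and orthogonal to $a$. The triangle with vertices $\pm a$ and $x$ has area $\|x\|$ and perimeter at most $6$. Its incircle therefore has radius $r\ge\|x\|/3$, and its incenter $o$ satisfies $o+r\mathbb B\subset\mathbb B$. The definition of $\theta_2$ gives $\|x\|\le\mu$. By convexity, all of $\Omega\cap a^\perp$ lies in $\mu\mathbb B$.

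Choose a unit vector $\nu\perp a$, and project $\Omega$ to the plane by $(t,w)=(\langle a,x\rangle,\langle\nu,x\rangle)$. The image is open and convex, and it contains $[-1,1]\times\{0\}$. Its section at $t=0$ is an interval $(w_-,w_+)$ with $|w_\pm|\le\mu$. Supporting lines at the points $(0,w_\pm)$ are graphs of affine functions $L_\pm$, with $L_-<0<L_+$ on $[-1,1]$. In particular $|L_\pm'|\le|w_\pm|$. Put

$$L=\frac{L_++L_-}2,\qquad h=\frac{w_+-w_-}{2W},\qquad\Pi(x)=\Big(t,\frac{w-L(t)}h\Big).$$

Since $L_+-L_-\le(w_+-w_-)(1+|t|)$, the set $\Pi(\Omega)$ lies in $\{|w|<W(1+|t|)\}$. It is convex, and it contains $\{0\}\times(-W,W)$ and the two points $\Pi(\pm a)\in\{\pm1\}\times(-2W,2W)$. Hence it contains $\{|w|<W(1-3|t|)\}$. We can therefore choose $z_i\in\Omega$ with $\Pi(z_i)=y_i$.

The convex function $f=h^2G\circ\Pi$ satisfies

$$\nabla^2f[\xi]=\nabla^2G\big[\big(h\langle a,\xi\rangle,\ \langle\nu,\xi\rangle-L'\langle a,\xi\rangle\big)\big].$$

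Here $G$ is fixed, $h\le\mu/W$ and $|L'|\le\mu$. So $\nabla f$ is $3$-Lipschitz on $\Omega$ when $\mu$ is small. Moreover $S_f(\mathbf z)\le5\varepsilon h^2$. The $\nu$-components of the four gradients are $-h,-h,h,h$, so $V_f(\mathbf z)\ge8h^2$. By (3), $c_4(\Omega)\le4\varepsilon$, and $\varepsilon$ was arbitrary.

**Proof of (c).** We first show that, for every $\eta>0$, a similarity puts $\Omega$ in the position

$$\nu^\perp\cap\mathbb B\subset\Omega\subset\{w\ge-\eta\},\qquad w=\langle\nu,\cdot\rangle,\quad\|\nu\|=1. \tag{8}$$

Normalize so that $\operatorname{dist}(0,\mathcal H\setminus\Omega)=1$, and let $0<\mu<1$. Separating $\Omega$ from a point of its complement of norm less than $1+\mu$ gives a unit vector $\nu$ with $w>-1-\mu$ on $\Omega$. The set $-(1-\mu)\nu+\sqrt\mu\,(\nu^\perp\cap\mathbb B)$ lies in the open unit ball, hence in $\Omega$. Recentering and rescaling gives (8) with $\eta=2\sqrt\mu$.

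If $\dim\mathcal H\ge3$, apply Lemma 3.4(ii) with

$$(p_1,\dots,p_n)=(0,n-1,n-2,\dots,1),\qquad\psi_1=(n-1)\varphi_\delta,$$

and with $\psi_2,\dots,\psi_n$ affine. Each affine profile has $J=1/2$. Letting $\delta\downarrow0$, we obtain

$$c_n(\Omega)\le\frac{n-1}{(n-1)^2+(n-1)}=\frac1n .$$

If $\dim\mathcal H=2$, let $m=n-1$ and consider the convex function

$$F(t,w)=\max_{0\le p\le m}\{p(1+w)-te^p\},\qquad w>-1/11 .$$

The maximizer $p$ equals $m$ for $t\le0$. For $t>0$ it is $\log((1+w)/t)$ truncated to $[0,m]$. It is a Lipschitz function of $(t,w)$, with constant $1.1$ in $w$, and $\nabla F=(-e^p,p)$. So, for small $h$, the function $f(t,w)=h^2F(t,w/h)$ has a $1.15$-Lipschitz gradient on $\{w>-h/11\}$.

Use (8) with $\eta<h/11$, and visit the points $(e^{-j},0)$ in the order $j=0,m,m-1,\dots,1$. At these points $p=j$, so

$$S_f=h^2\big((e-1)m-1+e^{-m}\big),\qquad V_f\ge h^2(m^2+m).$$

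By (3), $c_n(\Omega)\le2.3\,(e-1)/n<4/n$. ∎

## 4 Conclusions and final remarks

The two-point Baillon–Haddad inequality is the same on every open convex set, whereas its cyclic versions depend on the shape of the set. Three-point cycles detect regions shaped like thin plates. Four-point cycles also detect regions shaped like needles, and longer cycles find no further obstruction. The difference comes from the incircle. All three sides of a thin triangle pass close to one point, which need not happen for a thin quadrilateral.

Two quantitative problems remain open. In the plane we have not found the exact constants: for a disc or a half-plane, Theorem 3.1 gives only $1/n\le c_n\le4/n$. We also do not know the optimal dependence of the lower bounds on $\theta_1$ and $\theta_2$.
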